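# A Short Global Convergence Proof for the Power Proximal Point and Augmented Lagrangian Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global $\mathcal O(k^{-p})$ rate of the inexact power proximal point method, a theorem of Oikonomidis, Bodard, Laude and Patrinos. The proof works with the affine minorant that each iteration produces, and it uses only the homogeneity of the prox-function. A change of variable reduces the estimate for every iteration to the same scalar maximization. This one computation covers the method with and without averaging, both error criteria, and the ergodic primal-dual gap of the augmented Lagrangian method. It applies to every norm and improves the factor $(p+1)^p$ in the main bounds to $p^p$.

**Keywords:** augmented Lagrangian · proximal point · affine minorant

**AMS Subject Classification:** 65K05 · 49J52 · 90C25

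## 1 Introduction

The *Augmented Lagrangian Method* (ALM) of Hestenes and Powell [5, 12] is, for convex problems, the *Proximal Point Method* (PPM) on the dual, as Rockafellar showed [14]. Taking the power $p+1$ of a norm as the proximal term gives the *power* PPM and ALM, which go back to Bertsekas [2] and Luque [8]. For Euclidean norms and relative errors, global rates were obtained by Nesterov [10] and by Ahookhosh and Nesterov [1]. Oikonomidis, Bodard, Laude and Patrinos [11] proved the rate $\mathcal O(k^{-p})$ for the $\ell_2$- and $\ell_{p+1}$-norms under absolute errors. Lee and Park [7] have since treated uniformly convex costs in more general norms.

Our subject is the main theorem of [11], Theorem 3.3 there, together with its two companions, Theorems 3.5 and 4.2. The proof of the main theorem follows Doikov and Nesterov [3]. It derives a three-point inequality from the uniform convexity of the prox-function, tests it at a convex combination, and invokes a bound from [3] on a sum of weights. The companions need further arguments. Theorem 3.5 rests on the anisotropic descent inequality of [6], and Theorem 4.2 on a separate recursion for the Lagrangian and a summation by parts.

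We replace all of these steps by one lemma on affine minorants. It has the following consequences.

- The main theorem follows directly from the definition of an $\varepsilon$-subgradient and Euler's identity. It holds for every norm and every $p>0$, with $p^p$ in place of $(p+1)^p$.
- The primal-dual bound needs no recursion of its own, because the minorants of the dual cost already lie below the negative Lagrangian.
- The bound for $\varepsilon$-proximal points is the same lemma with the step-size $\lambda$ replaced by $\lambda/(p+1)$. No smoothness of the Moreau envelope is needed.

Several ideas are borrowed. The weights, tolerances and averaging are those of [3], and the level-set argument is that of [11]. Eliminating the gradient from a weighted gap by Young's inequality is a device of Wibisono, Wilson and Jordan [15] for the rescaled gradient flow, where it also yields $p^p$. A discrete version for descent methods, in [16, Appendix B.3], is the closest precedent for our computation. Summing affine minorants while retaining a power of the gradient norm is familiar from estimating sequences [1, 10], and reading a duality gap off such a sum is standard for first-order methods [4, 9]. Our observation is that, in this form, a single estimate contains all three theorems.

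Section 2 recalls the method. Section 3 proves the lemma and the rates for the PPM, Section 4 treats the ALM, and Section 5 concludes. Appendix A, on which nothing else depends, shows that $p^p$ is sharp for the method without averaging when all norms are allowed. We do not revisit the local analysis of [11].

### Notation

Throughout, $\|\cdot\|$ is any norm on $\mathbb R^m$ and $\|\cdot\|_*$ is its dual. We write $\overline{\mathbb R}:=\mathbb R\cup\{+\infty\}$, and $\Gamma_0(\mathbb R^m)$ for the proper, lower semicontinuous, convex functions. The relation $v\in\partial_\varepsilon\psi(z)$ means that $\psi(z)$ is finite and $\psi(y)\ge\psi(z)+\langle v,y-z\rangle-\varepsilon$ for all $y$. We set $0\cdot\infty:=0$.

## 2 The power proximal point method

Fix $p>0$ and $\lambda>0$, and let $q:=1/p$. The prox-function, its conjugate and its epi-scaling are

$$
\phi=\tfrac1{p+1}\|\cdot\|^{p+1},\qquad \phi^*=\tfrac1{q+1}\|\cdot\|_*^{q+1},\qquad \lambda\star\phi=\lambda\phi(\cdot/\lambda).
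$$

If $d\in\partial\phi^*(v)$, then $s\mapsto s^{q+1}\phi^*(v)-s\langle v,d\rangle$ is minimized over $s>0$ at $s=1$. Differentiating there gives Euler's identity

$$
\langle v,d\rangle=\|v\|_*^{q+1}. \tag{2.1}
$$

The following method minimizes $\psi\in\Gamma_0(\mathbb R^m)$. For the norms of [11] we have $\partial\phi^*=\{\nabla\phi^*\}$, and it is their Algorithm 1.

> **Algorithm 1** (inexact power PPM). Choose $y^0\in\mathbb R^m$. For $k=0,1,\dots$, set $w^k=\theta_ky^k+(1-\theta_k)y^0$ and find $(y^{k+1},v^k)$ such that
> $$v^k\in\partial_{\varepsilon_k}\psi(y^{k+1}),\qquad y^{k+1}\in w^k-\lambda\,\partial\phi^*(v^k).$$

Unless stated otherwise, the weights and tolerances are

$$
A_k:=k^{p+1},\qquad a_{k+1}:=A_{k+1}-A_k,\qquad \varepsilon_k:=c/A_{k+1},\quad c\ge0. \tag{2.2}
$$

The method *with averaging* takes $\theta_k=A_k/A_{k+1}$, and the method *without averaging* takes $\theta_k=1$. Both satisfy

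$$
A_{k+1}w^k=A_ky^k+a_{k+1}u^k, \tag{2.3}
$$

with $u^k=y^0$ in the first case and $u^k=y^k$ in the second.

## 3 Convergence analysis via affine minorants

### 3.1 Global rate under $\varepsilon$-subgradients

All the rates in this paper come from the following lemma.

**Lemma 3.1.** *Let $h:\mathbb R^m\to\overline{\mathbb R}$ and $\gamma>0$, and let $y^k,w^k,u^k$ satisfy (2.3). Suppose that for each $k\ge0$ there is an affine function $\ell_k\le h$ with slope $v^k$ such that*

$$
h(y^{k+1})\le\ell_k(w^k)-\gamma\|v^k\|_*^{q+1}+\varepsilon_k. \tag{3.1}
$$

*If $y\in\mathbb R^m$ and $\|u^k-y\|\le R$ for all $k$, then for all $K\ge1$*

$$
h(y^K)-h(y)\;\le\; h(y^K)-\sum_{k=0}^{K-1}\frac{a_{k+1}}{A_K}\,\ell_k(y)\;\le\;\frac{(p/\gamma)^pR^{p+1}+c}{K^p}. \tag{3.2}
$$

*Proof.* The first inequality holds because $\ell_k\le h$ and the weights sum to one. Since $\ell_k$ is affine, (2.3) gives

$$
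A_{k+1}\ell_k(w^k)=A_k\ell_k(y^k)+a_{k+1}\ell_k(u^k)\le A_kh(y^k)+a_{k+1}\big(\ell_k(y)+R\|v^k\|_*\big).
$$

Insert this into (3.1) multiplied by $A_{k+1}$, and put $t:=(k+1)\|v^k\|_*^q$. As $a_{k+1}\le(p+1)(k+1)^p$ by the mean value theorem,

$$
A_{k+1}h(y^{k+1})-A_kh(y^k)-a_{k+1}\ell_k(y)\;\le\;(p+1)R\,t^p-\gamma\,t^{p+1}+c\;\le\;(p/\gamma)^pR^{p+1}+c,
$$

the maximum over $t\ge0$ being attained at $t=pR/\gamma$. By (3.1), $h(y^k)$ is finite for $k\ge1$, so we may sum over $k<K$ and divide by $A_K$. ∎

For $y^\star\in\arg\min\psi$, define

$$
\beta:=\sum_{k\ge0}\varepsilon_k,\qquad D_\beta:=\sup\{\|y-y^\star\|:\psi(y)\le\psi(y^0)+\beta\}.
$$

Since $p^p<(p+1)^p$, the next result contains [11, Theorem 3.3].

**Theorem 3.2.** *Let $y^\star\in\arg\min\psi$. The iterates of Algorithm 1 satisfy the following for all $K\ge1$.*

(i) *If $\theta_k=A_k/A_{k+1}$, then* $\displaystyle\ \psi(y^K)-\psi(y^\star)\le\frac{\lambda^{-p}p^p\|y^0-y^\star\|^{p+1}+c}{K^p}$.

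(ii) *If $\theta_k=1$ and $D_\beta<\infty$, then* $\displaystyle\ \psi(y^K)-\psi(y^\star)\le\frac{\lambda^{-p}p^pD_\beta^{p+1}+c}{K^p}$.

*Proof.* By the definition of an $\varepsilon$-subgradient, $\ell_k:=\psi(y^{k+1})+\langle v^k,\cdot-y^{k+1}\rangle-\varepsilon_k$ lies below $\psi$. By (2.1), $\langle v^k,w^k-y^{k+1}\rangle=\lambda\|v^k\|_*^{q+1}$. Thus (3.1) holds with equality for $h=\psi$ and $\gamma=\lambda$. We apply Lemma 3.1 with $y=y^\star$.

"3.2(i)": Here $u^k=y^0$, so we take $R=\|y^0-y^\star\|$.

"3.2(ii)": Here $u^k=w^k=y^k$, and (3.1) gives $\psi(y^{k+1})\le\psi(y^k)+\varepsilon_k$. Hence $\psi(y^k)\le\psi(y^0)+\beta$ for all $k$, and we take $R=D_\beta$. ∎

This completes the proof of the main theorem. For its two companions it remains to identify the minorants.

### 3.2 Global rate under $\varepsilon$-proximal points

We first recall the optimality condition of an exact step. For $h\in\Gamma_0(\mathbb R^m)$, the function $h+\lambda\star\phi(w-\cdot)$ is coercive and lower semicontinuous, so it has a minimizer. At any minimizer $z$, the subdifferential sum rule and the relation $(\partial\phi)^{-1}=\partial\phi^*$ [13, Theorems 23.8 and 23.5] provide a vector $v$ with

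$$
v\in\partial h(z)\cap\partial(\lambda\star\phi)(w-z),\qquad d:=\lambda^{-1}(w-z)\in\partial\phi^*(v). \tag{3.3}
$$

By (2.1) and Fenchel's equality $\phi(d)=\langle v,d\rangle-\phi^*(v)$,

$$
\langle v,w-z\rangle=\lambda\|v\|_*^{q+1},\qquad \lambda\star\phi(w-z)=\tfrac{\lambda}{p+1}\|v\|_*^{q+1}. \tag{3.4}
$$

Under the second error criterion of [11] the iterates may leave $\operatorname{dom}\psi$. Progress is then measured by the anisotropic Moreau envelope

$$
E(y):=\min_{\eta\in\mathbb R^m}\{\psi(\eta)+\lambda\star\phi(y-\eta)\}. \tag{3.5}
$$

This function is finite and convex, hence continuous. It has the same infimum and the same set $Y^\star$ of minimizers as $\psi$, because the minimum in (3.5) is attained and $\phi\ge0$ vanishes only at $0$.

**Theorem 3.3.** *Let $\varepsilon_k\ge0$ be any tolerances with $\beta:=\sum_k\varepsilon_k<\infty$. Let $z^k$ attain the minimum in (3.5) for $y=y^k$, and suppose that $\lambda\star\phi(y^{k+1}-z^k)\le\varepsilon_k$ for all $k$.*

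(i) *We have $E(y^{k+1})\le E(y^k)-\lambda\star\phi(y^k-z^k)+\varepsilon_k$.*

(ii) *If $Y^\star\neq\emptyset$, then $\|y^{k+1}-y^k\|\to0$.*

(iii) *If $Y^\star$ is bounded and $y^\star\in Y^\star$, then $\widetilde D_\beta:=\sup\{\|y-y^\star\|:E(y)\le E(y^0)+\beta\}$ is finite, the iterates are bounded, and their limit points belong to $Y^\star$. For the tolerances (2.2) and all $K\ge1$,*

$$
E(y^K)-E(y^\star)\le\frac{\lambda^{-p}(p^2+p)^p\widetilde D_\beta^{\,p+1}+c}{K^p}.
$$

This is [11, Theorem 3.5] for an arbitrary norm. The radius is that of the level set of the envelope, as defined in the proof given there.

*Proof.* "3.3(i)": We have $E(y^{k+1})\le\psi(z^k)+\varepsilon_k$ and $\psi(z^k)=E(y^k)-\lambda\star\phi(y^k-z^k)$.

"3.3(ii)": As $E$ is bounded below, summing (i) gives $y^k-z^k\to0$. By assumption, $y^{k+1}-z^k\to0$ as well.

"3.3(iii)": Take $v^k$ from (3.3) for $(h,w,z)=(\psi,y^k,z^k)$. Its two subgradient inequalities add up to

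$$
\psi(\eta)+\lambda\star\phi(y-\eta)\ge E(y^k)+\langle v^k,y-y^k\rangle=:\ell_k(y)\qquad\text{for all }\eta,y.
$$

Thus $\ell_k\le E$. By (3.4), item (i) is exactly (3.1) with $h=E$, $w^k=u^k=y^k$ and $\gamma=\lambda/(p+1)$.

A closed convex function with one nonempty bounded level set has only bounded level sets [13, Corollary 8.7.1], so $\widetilde D_\beta<\infty$. By (i), $\|y^k-y^\star\|\le\widetilde D_\beta$, and Lemma 3.1 gives the rate. Finally, $v^k\to0$ by (3.4), since $y^k-z^k\to0$. Hence $E(y^k)-E(y^\star)\le\widetilde D_\beta\|v^k\|_*\to0$, and every limit point minimizes $E$. ∎

## 4 The primal-dual gap of the power augmented Lagrangian method

Consider the minimization of $f(x)+g(\mathcal A(x))$, where $f\in\Gamma_0(\mathbb R^n)$, $g\in\Gamma_0(\mathbb R^m)$ and $\mathcal A:\mathbb R^n\to\mathbb R^m$. As in [11], we assume that the Lagrangian

$$
L(x,y):=f(x)+\langle\mathcal A(x),y\rangle-g^*(y)
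$$

is convex in $x$. It is read as $+\infty$ for $x\notin\operatorname{dom}f$. The negative dual function and the augmented Lagrangian are

$$
\psi(y):=-\inf_xL(x,y),\qquad L_\lambda(x,w):=\sup_\eta\{L(x,\eta)-\lambda\star\phi(w-\eta)\}.
$$

> **Algorithm 2** (inexact power ALM). Choose $y^0\in\mathbb R^m$. For $k=0,1,\dots$, set $w^k=\theta_ky^k+(1-\theta_k)y^0$. Find an approximate minimizer $x^{k+1}\in\operatorname{dom}f$ of $L_\lambda(\cdot,w^k)$ and a multiplier
> $$y^{k+1}\in\arg\max_\eta\{L(x^{k+1},\eta)-\lambda\star\phi(w^k-\eta)\}$$
> such that $L(x^{k+1},y^{k+1})\le\inf L(\cdot,y^{k+1})+\varepsilon_k$.

In [11] the same multiplier is written as $w^k+\lambda\nabla\phi^*(\nabla_yL_\lambda(x^{k+1},w^k))$. The ergodic primal iterate is $\breve x^K:=A_K^{-1}\sum_{k=1}^Ka_kx^k$. The following result is [11, Theorem 4.2], again with $p^p$ in place of $(p+1)^p$.

**Theorem 4.1.** *Let $\theta_k=A_k/A_{k+1}$. For all $K\ge1$, $x\in\mathbb R^n$ and $y\in\mathbb R^m$, the iterates of Algorithm 2 satisfy*

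$$
L(\breve x^K,y)-L(x,y^K)\le\frac{\lambda^{-p}p^p\|y^0-y\|^{p+1}+c}{K^p}.
$$

*Proof.* Take $v^k$ from (3.3) for $(h,w,z)=(-L(x^{k+1},\cdot),w^k,y^{k+1})$. Then

$$
\ell_k:=-L(x^{k+1},y^{k+1})+\langle v^k,\cdot-y^{k+1}\rangle\;\le\;-L(x^{k+1},\cdot)\;\le\;\psi.
$$

By (3.4), the stopping criterion is exactly (3.1) with $h=\psi$ and $\gamma=\lambda$. The definition of $\psi$ and Jensen's inequality give

$$
L(\breve x^K,y)-L(x,y^K)\le\psi(y^K)+\sum_{k=0}^{K-1}\frac{a_{k+1}}{A_K}L(x^{k+1},y)\le\psi(y^K)-\sum_{k=0}^{K-1}\frac{a_{k+1}}{A_K}\ell_k(y).
$$

Now apply (3.2) with $u^k=y^0$ and $R=\|y^0-y\|$. ∎

## 5 Conclusion

The three global estimates of [11] considered here are instances of one inequality for a weighted average of affine minorants. The error criteria serve to supply the minorants, and the geometry of the norm enters only through Euler's identity and the definition of the dual norm. This is why the rates hold in every norm, without uniform convexity of the prox-function or smoothness of the envelope.

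## Appendix A. Sharpness of the constant

The factor $p^p$ in Theorem 3.2(ii) cannot be replaced by a smaller one that is independent of the norm, the dimension and $K$. We make no such claim for the method with averaging or for the two particular norms of [11].

**Example A.1** (maximum norm). Let $\lambda=1$ and $c=0$. Define

$$
r_0:=\tfrac12,\qquad r_{k+1}:=r_k(1-r_k)^q,\qquad \mu_k:=r_k^p,
$$

so that $\mu_k-\mu_{k+1}=r_k\mu_k$. Equip $\mathbb R^{K+1}$, with unit vectors $e_0,\dots,e_K$, with the norm $\|\cdot\|_\infty$. Let $\psi(y):=\max_j\mu_j|y_j|$ on the unit ball and $\psi:=+\infty$ outside it. For $0\le k\le K$ put

$$
y^k_j:=\min\{1,\mu_k/\mu_j\},\qquad v^k:=\mu_ke_k.
$$

Then $\psi(y^k)=\mu_k$, $y^\star=0$ and $D_0=1$.

Let $k<K$. Since $\langle v^k,\cdot\rangle\le\psi$ with equality at $y^{k+1}$, we have $v^k\in\partial\psi(y^{k+1})$. The step $d:=y^k-y^{k+1}$ has entries $r_k\mu_k/\mu_j$ for $j\le k$ and $0$ otherwise, so $\|d\|_\infty=d_k=r_k$. Therefore

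$$
\langle v^k,d\rangle=r_k^{p+1}=\phi(d)+\phi^*(v^k),
$$

which means that $d\in\partial\phi^*(v^k)$. So $y^0,\dots,y^K$ is a run of Algorithm 1 with $\theta_k=1$.

The sequence $r_k$ decreases to $0$, and $r_{k+1}^{-1}-r_k^{-1}=\big((1-r_k)^{-q}-1\big)/r_k\to q$. Hence $Kr_K\to p$, and

$$
K^p\big(\psi(y^K)-\psi(y^\star)\big)=(Kr_K)^p\to p^p\qquad\text{as }K\to\infty.
$$
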